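# SHARP BOUNDS ON THE ERROR PROBABILITY OF FINITE-MEMORY RULES FOR SEVERAL HYPOTHESES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Two nonasymptotic inequalities are proved for time-invariant rules with $S$ memory states which decide among $m$ distributions with likelihood ratios bounded below by $b$. The first gives the exact least error probability over all such families when the priors are equal and $S\le m$. For rules which remember only their last decision this error is $2b(m-1)/[(1+b)m]$. The second reduces to the Hellman–Cover theorem when $m=2$, and for $b\le 1/2$ it is sharp over these families for all $S\ge m$.

*Key words and phrases.* Classification problem, finite memory, likelihood ratios, M-matrix, Foster's theorem.

## 1. INTRODUCTION

Let $x_1,x_2,\dots$ be independent observations from one of the densities $p_1,\dots,p_m$, $m\ge2$. A *rule with $S$ states*, $S\ge2$, updates its state by a fixed, possibly randomized, function of the present state and the new observation. Its decision is a fixed, possibly randomized, function of the state. Denote by $a_i$ the Cesàro limit of the probability of a correct decision under $p_i$. For prior probabilities $w_i$ the error probability is

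$$\rho=\sum_i w_i(1-a_i).$$

The rule is *recursive* if $S=m$ and its state is its last decision.

We assume that for some $0<b<1$ and some positive constants $c_i$

$$c_kp_k(x)\ge b\,c_ip_i(x)\quad\text{a.e., for all } i,k. \tag{1.1}$$

The main case is $c_i=1$, when all likelihood ratios lie between $b$ and $1/b$. In general, if $b_{ki}=\operatorname{ess\,inf}p_k/p_i$, the best value of $b$ is the smallest geometric mean of these numbers along a cycle of indices. For $m=2$ it is $\sqrt{b_{12}b_{21}}$.

Hellman and Cover [9] settled the case $m=2$ by means of the inequality

$$(1-a_1)(1-a_2)\ge b^{2(S-1)}a_1a_2. \tag{1.2}$$

For $m\ge3$, Yakowitz [16] constructed rules with arbitrarily small error, Shubert [14] derived a bound for three hypotheses, and Chandrasekaran and Lakshmanan [4] came within one bit of the optimal memory for three Bernoulli hypotheses. Star-shaped rules for many hypotheses are studied by Leung [11]. See [2] for a survey and [12] for a recent adversarial version of (1.2). Motivated by recursive rules, Rukhin [13] bounded the error after one observation in terms of the matrix $(b_{ki})$, for any $m$. We know of no sharp counterpart of (1.2) for general $m$.

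This paper provides one. Put

$$\eta=\frac b{1+b},\qquad \tau=1-2\eta=\frac{1-b}{1+b},\qquad T(a)=\frac{b^2a}{b^2a+1-a}.$$

The map $T$ multiplies the odds $a/(1-a)$ by $b^2$, and $T(1-\eta)=\eta$. There is a unique function $\psi$ on $(0,1)$ such that

$$\psi(a)=a\quad(\eta\le a\le1-\eta),\qquad \psi(a)=\psi(T(a))+\tau\quad(0<a<1).$$

It is continuous and increasing, and we set $\psi(0)=-\infty$, $\psi(1)=\infty$. We prove that every rule satisfies

$$\sum_i a_i\le1+(S-1)\tau \tag{1.3}$$

and, when all $a_i$ are positive,

$$\sum_i\psi(a_i)\le1+(S-1)\tau. \tag{1.4}$$

For $m=2$, (1.4) is equivalent to (1.2).

Sharpness is understood as in [13]: some family satisfying (1.1) attains or approaches the bound. In this sense (1.3) is sharp for all $b$ and all $S\le m$. With equal priors the least error of a recursive rule is therefore exactly

$$\frac{2b}{1+b}\Big(1-\frac1m\Big). \tag{1.5}$$

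Inequality (1.4) is sharp for all $S\ge m$ when $b\le1/2$, and it yields the exact minimax error for several infinite series of $(m,S,b)$. For $b>1/2$ and $S>m\ge3$ we do not claim sharpness in general. As $b\to1$, however, (1.4) determines the number of states needed for a given maximal error $\varepsilon\le1/2$ to within 4 percent.

The extremal rules are random walks on trees. The difficulty is that a competing rule may have any transition graph and need not be reversible. The argument of [9] orders the states by a single likelihood ratio, and so cannot prevent the same transitions from serving many pairs of hypotheses at once. In §2 we control all pairs together through a trace inequality for M-matrices. The results on error probabilities are in §3.

## 2. M-MATRICES AND CIRCULATIONS

This section contains two propositions on Markov chains. Let $V$ be a set of $S\ge2$ states, and let $e_s$, $s\in V$, be the basis vectors.

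A *circulation* is an array $F_{st}\ge0$, $s\ne t$, with $\sum_tF_{st}=\sum_tF_{ts}$ for all $s$. Suppose that its support is strongly connected. Define the matrix $L$ by $L_{st}=-F_{st}$ for $s\neq t$ and $L_{ss}=\sum_tF_{st}$. Its row and column sums vanish, and its kernel consists of the constant vectors.

Deleting row and column $s$ of $L$ gives a nonsingular M-matrix $L_s$ (see [3]). Let $G_s$ be its inverse, completed by a zero row and a zero column. Then $G_s(t,r)\ge0$ is the expected time spent in $r$, before reaching $s$, by the continuous-time chain with rates $F$ started at $t$.

**Proposition 2.1.** *The following statements hold.*

(a) *The sum $\sum_tF_{st}G_s(t,r)$ equals $1$ if $r\ne s$ and $0$ if $r=s$.*

(b) *For any circulation $F'$, the sum $\sum_{s,t}F'_{st}G_s(t,r)$ does not depend on $r$.*

(c) *For any nonempty $U\subset V$,*

$$\sum_{s\in U}\sum_{t\in V}F_{st}\max_{r\in U}G_s(t,r)\le2(|U|-1). \tag{2.1}$$

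Identities such as (a) underlie Tetali's extension [15] of Foster's theorem [6]. For $U=V$, (c) also follows from Foster's theorem and the comparison of a chain with its symmetrization in [5, 7]. We give a direct proof.

*Proof.* One has

$$LG_s(\cdot,r)=e_r-e_s.$$

Outside coordinate $s$ this is the definition of $G_s$. In coordinate $s$ it holds because the coordinates of both sides sum to zero. That coordinate gives (a).

Fix a state $o$ and write $G=G_o$. The vector $G_s(\cdot,r)-G(\cdot,r)+G(\cdot,s)$ is in the kernel of $L$, so it is constant. Evaluating it at $s$, we get

$$G_s(t,r)=G(t,r)-G(s,r)+G(s,s)-G(t,s). \tag{2.2}$$

Since $\sum_{s,t}F'_{st}[G(t,r)-G(s,r)]=0$ for a circulation, (b) follows.

We prove (c) first for $U=V$. The row vector $f=G_s(t,\cdot)$ satisfies

$$f(y)\sum_zF_{zy}=\sum_zf(z)F_{zy},\qquad y\ne s,t,$$

and $f(s)=0$. By the maximum principle and (2.2),

$$\max_rG_s(t,r)=G_s(t,t)=(e_t-e_s)^{\mathrm T}G(e_t-e_s).$$

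Also

$$\sum_{s,t}F_{st}(e_t-e_s)(e_t-e_s)^{\mathrm T}=L+L^{\mathrm T}. \tag{2.3}$$

Hence the left-hand side of (2.1) equals

$$\operatorname{tr}\big(L_o^{-1}(L_o+L_o^{\mathrm T})\big)=S-1+\operatorname{tr}(L_o^{-1}L_o^{\mathrm T}).$$

By (2.3), $L_o+L_o^{\mathrm T}$ is positive definite. If $L_o^{\mathrm T}v=\zeta L_ov$ for a complex vector $v\neq0$, then $\overline{v^*L_ov}=\zeta\,v^*L_ov$ and $v^*L_ov\ne0$, so $|\zeta|=1$. The last trace is thus at most $S-1$, as required.

For $|U|=1$ both sides of (2.1) vanish. For any other $U$, observe the chain only while it is in $U$. Let $H(t,y)$ be the probability that the first state of $U$ visited from $t$, time zero included, is $y$. The observed chain is irreducible and has rates

$$F^U_{sy}=\sum_tF_{st}H(t,y),\qquad s\ne y.$$

These form a circulation, because their matrix $L^U$ is a Schur complement of $L$ and so has zero column sums. Occupation times in $U$ are unchanged, so the observed chain has the same $G_s(y,r)$ for $s,y,r\in U$. Finally, $G_s(t,r)=\sum_{y\in U}H(t,y)G_s(y,r)$ for $s,r\in U$. The left-hand side of (2.1) is therefore at most

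$$\sum_{s,y\in U}F^U_{sy}\max_{r\in U}G_s(y,r),$$

and the case already proved applies. □

Now let $q_1,\dots,q_m$ be the rates of $m\ge 2$ irreducible chains on $V$, with

$$q_k(s,t)\ge b\,q_i(s,t)\quad\text{for all } i,k \text{ and } s\ne t. \tag{2.4}$$

Let $\pi_i$ be a positive stationary measure of $q_i$, not necessarily normalized. Define the posterior distribution in state $s$ by

$$u_s(i)=\pi_i(s)\Big/\sum_k\pi_k(s),$$

and write $u_s(J)=\sum_{i\in J}u_s(i)$.

**Proposition 2.2.** *Let $r_1,\dots,r_m$ be states, not necessarily distinct, and put $\alpha_i=u_{r_i}(i)$. Under condition* (2.4),

$$\sum_i\alpha_i\le1+(S-1)\tau,\qquad \sum_i\psi(\alpha_i)\le1+(S-1)\tau. \tag{2.5}$$

*Proof.* We prove the first inequality with an explicit remainder, and then estimate the remainder to obtain the second.

*Step 1. An identity.* The arrays $F^i_{st}=\pi_i(s)q_i(s,t)$ and $F=\sum_iF^i$ are circulations with a common support. On this support put $u_{st}(i)=F^i_{st}/F_{st}$. Let

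$$g(x)=\frac{x}{b+(1-b)x}$$

be the map which divides odds by $b$. By (2.4), for every set $J$ of hypotheses,

$$g^{-1}(u_s(J))\le u_{st}(J)\le g(u_s(J)). \tag{2.6}$$

Form the matrices $G_s$ from $F$, and put $\varphi_{st}(i)=F_{st}G_s(t,r_i)$. Apply Proposition 2.1(b) to each $F^i$ to replace every $r_i$ by one state $r$, and then use (a). This gives

$$\sum_{s,t}\sum_iu_{st}(i)\varphi_{st}(i)=\sum_i\sum_{s,t}F^i_{st}G_s(t,r_i)=\sum_{s,t}F_{st}G_s(t,r)=S-1. \tag{2.7}$$

*Step 2. Measures on sets of hypotheses.* For $0<z<\max_i\varphi_{st}(i)$ let

$$J_{st}(z)=\{i:\varphi_{st}(i)>z\}.$$

Let $\nu_s$ be the sum over $t$ of the images of Lebesgue measure under the maps $z\mapsto J_{st}(z)$. Its total mass is $d_s=\sum_t\max_i\varphi_{st}(i)$. By Proposition 2.1(a),

$$\nu_s\{J:i\in J\}=\begin{cases}1,&s\ne r_i,\\0,&s=r_i.\end{cases} \tag{2.8}$$

Let $R=\{r_1,\dots,r_m\}$ and $U=R\cup\{s:d_s>2\}$. By (2.1), $\sum_{s\in U}d_s\le2(|U|-1)$. For each $s\notin U$, add mass to $\nu_s$ at the empty set until its total mass is $2$. This preserves (2.8), and the total masses now satisfy

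$$\sum_s\|\nu_s\|\le2(S-1),\qquad \|\nu_s\|\ge2\quad\text{for } s\notin R. \tag{2.9}$$

From (2.8), and from (2.6) and (2.7), respectively,

$$\sum_s\int u_s(J)\,d\nu_s=S-\sum_i\alpha_i,\qquad \sum_s\int g(u_s(J))\,d\nu_s\ge S-1. \tag{2.10}$$

*Step 3. The first inequality.* The function $g$ is concave, with $g(\eta)=1/2$ and $g'(\eta)=1/[4\eta(1-\eta)]$. Hence

$$D(x)=x-4\eta(1-\eta)g(x)+\eta\tau$$

is convex on $[0,1]$ and attains its minimum $0$ at $x=\eta$. Put

$$\Delta=\sum_s\int D(u_s(J))\,d\nu_s\ge0.$$

Since $4\eta(1-\eta)-2\eta\tau=2\eta$, relations (2.9) and (2.10) give $\Delta\le S-\sum_i\alpha_i-2\eta(S-1)$. In other words,

$$\sum_i\alpha_i+\Delta\le1+(S-1)\tau. \tag{2.11}$$

This proves the first inequality in (2.5).

*Step 4. Reduction for the second inequality.* Suppose that $\alpha_i<\eta$ for some $i$. Attach a new state $s'$ to $r_i$, with rates

$$q_i(r_i,s')=1,\quad q_i(s',r_i)=b,\qquad q_k(r_i,s')=b,\quad q_k(s',r_i)=1\quad(k\ne i).$$

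Condition (2.4) still holds. The stationary measures extend by $\pi_i(s')=\pi_i(r_i)/b$ and $\pi_k(s')=b\pi_k(r_i)$ for $k\ne i$. Thus $u_{s'}(i)=T^{-1}(\alpha_i)$, and replacing $r_i$ by $s'$ increases both sides of the second inequality by $\tau$.

After finitely many such operations $\alpha_i\ge\eta$ for all $i$. As $\psi$ is increasing, we may also assume that $r_i$ maximizes $u_s(i)$ over $s$. We apply Steps 1–3 to this system. By (2.11) it is enough to show that

$$\Delta\ge\sum_i[\psi(\alpha_i)-\alpha_i]. \tag{2.12}$$

*Step 5. Splitting the remainder.* Write $D=D_++D_-$, where $D_+$ vanishes on $[0,\eta]$ and $D_-$ vanishes on $[\eta,1]$. The function $D_+$ is nondecreasing and convex with $D_+(0)=0$, so it is superadditive. The function $D_-$ is nonincreasing. Since $\eta<1/2$, at most one $i$ has $u_s(i)>1-\eta$. These facts imply

$$D(u_s(J))\ge\sum_{i\in J}D_+(u_s(i))+\sum_{i\notin J}D_-(1-u_s(i)). \tag{2.13}$$

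We claim that $\nu_s\{J:i\notin J\}\ge1$ whenever $u_s(i)>1-\eta$. Indeed, such a state $s$ is not $r_k$ for any $k\ne i$, because $u_{r_k}(k)\ge\eta$. If $s\ne r_i$, then $s\notin R$, and the claim follows from (2.8) and (2.9). If $s=r_i$, then by (2.8) the sets containing $i$ have mass $0$, while those containing any fixed $k\ne i$ have mass $1$.

Integrating (2.13), we obtain $\Delta\ge\sum_i\Delta_i$, where

$$\Delta_i=\sum_sD_-(1-u_s(i))+\sum_{s\ne r_i}D_+(u_s(i)).$$

*Step 6. Estimating $\Delta_i$.* Here we use the ordering argument of Hellman and Cover [9]. Fix $i$ and order the states, starting with $r_i$, so that the values of $u_s(i)$ are $v_0\ge v_1\ge\dots\ge v_{S-1}$. Thus $v_0=\alpha_i$.

For $j<S-1$ let $A$ consist of the states numbered $0,\dots,j$. The flows out of $A$ and into $A$ are equal, both for $F$ and for $F^i$. Hence the $F$-weighted averages of $u_{st}(i)$ over the edges leaving $A$ and over those entering $A$ coincide. By (2.6), $g^{-1}(v_j)\le g(v_{j+1})$, which means $v_{j+1}\ge T(v_j)$. Therefore

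$$v_j\ge y_j:=T^j(\alpha_i),\qquad 0\le j\le S-1.$$

Let $K$ be the first index with $y_K\le1-\eta$. Then $y_K\ge\eta$ and $\psi(\alpha_i)=y_K+K\tau$. For $k\ne i$ one has $u_{r_k}(i)\le1-\eta$, so $v_{S-1}\le1-\eta$ and $K\le S-1$.

Comparison of odds shows that $g(1-y)+g(T(y))=1$, whence

$$D(1-y)+D(T(y))=\tau-y+T(y).$$

By the monotonicity of $D_+$ and $D_-$,

$$\Delta_i\ge\sum_{j=0}^{K-1}\big[D(1-y_j)+D(y_{j+1})\big]=K\tau-\alpha_i+y_K=\psi(\alpha_i)-\alpha_i.$$

This proves (2.12). □

## 3. MAIN RESULT

We return to the classification problem. The rules below may be reducible or periodic, and may have any initial distribution.

**Theorem 3.1.** *Under condition* (1.1) *every rule with $S$ states satisfies* (1.3). *If all $a_i$ are positive, it also satisfies* (1.4).

*Proof.* Let $Q_i$ be the transition matrix of the state under $p_i$, and let $\sigma$ be the initial distribution. By (1.1) the rates $q_i(s,t)=c_iQ_i(s,t)$, $s\ne t$, satisfy (2.4). The Cesàro limit of $\sigma Q_i^n$ equals the Abel limit

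$$\lim_{\xi\downarrow0}\ \xi\sigma\big[\xi I+c_i(I-Q_i)\big]^{-1}.$$

Let $\sigma_\xi$ be a positive probability vector tending to $\sigma$ as $\xi\downarrow0$. The positive rates $q_i(s,t)+\xi\sigma_\xi(t)$ also satisfy (2.4). Their stationary distribution $\xi\sigma_\xi[\xi I+c_i(I-Q_i)]^{-1}$ has the same limit, because $\xi[\xi I+c_i(I-Q_i)]^{-1}$ is a stochastic matrix.

By continuity, then, it suffices to treat irreducible rates satisfying (2.4), with stationary distributions $\bar\pi_i$. We may also assume that the probability $h_k(s)$ of decision $k$ in state $s$ is always positive.

The matrix

$$M_{ik}=\sum_s\bar\pi_i(s)h_k(s)$$

is positive and stochastic, and $M_{kk}=a_k$. Let $\omega$ be its stationary distribution. Put $\pi_i=\omega_i\bar\pi_i$ and $\pi=\sum_i\pi_i$. Then

$$\sum_s\pi(s)h_k(s)=\omega_k,\qquad \sum_s\pi(s)h_k(s)u_s(k)=\omega_ka_k.$$

So $a_k$ is a weighted average of the numbers $u_s(k)$, and some state $r_k$ has $u_{r_k}(k)\ge a_k$. Proposition 2.2 completes the proof. □

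The observations enter this proof only through (2.4). The theorem therefore remains true if the rule chooses an experiment in each state, provided all experiments satisfy (1.1) with the same constants. It also applies to any subfamily of at least two hypotheses, since the other decisions can be reassigned to a member of the subfamily.

To recover (1.2), observe that $\psi(1-a)=1-\psi(a)$. For $m=2$, (1.4) thus reads $T^{S-1}(a_1)\le1-a_2$, which is (1.2).

We next put the bounds in explicit form. Write

$$\frac{1+(S-1)\tau}{m}=z+k\tau, \tag{3.1}$$

where $k\ge0$ is an integer, $0<z\le1-\eta$, and $z\ge\eta$ if $k\ge1$. Put

$$\varepsilon_0=1-T^{-k}(z)=\frac{(1-z)b^{2k}}{z+(1-z)b^{2k}}. \tag{3.2}$$

**Corollary 3.2.** *Under condition* (1.1) *every rule with $S$ states has $\max_i(1-a_i)\ge\varepsilon_0$. For equal priors $\rho\ge\varepsilon_0$, provided that either $k=0$, or $b\le1/2$ and $k\ge2$.*

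*Proof.* For $k=0$ both statements follow from (1.3). For $k\ge1$ put $a^*=T^{-k}(z)$. Then $m\psi(a^*)=1+(S-1)\tau$, and the first statement follows from (1.4).

Let $b\le1/2$ and $k\ge2$. Since $T$ is convex and $T'(1-\eta)=1$, the function $\psi$ is convex and continuously differentiable on $[\eta,1)$. Let $\ell$ be its tangent at $a^*$. We check that $\ell(\eta)\le0$.

The value of the tangent at $\eta$ does not increase as the point of tangency moves to the right. So it is enough to consider the point $a^\circ=T^{-2}(\eta)=1/(1+b^3)\le a^*$. There

$$\psi(a^\circ)=\frac{2-b}{1+b},\qquad \psi'(a^\circ)=\Big(\frac1b-1+b\Big)^2,\qquad a^\circ-\eta\ge\frac59.$$

If $1/3\le b\le1/2$, then $\psi(a^\circ)\le5/4\le\psi'(a^\circ)(a^\circ-\eta)$. If $b\le1/3$, the same holds with $2$ in place of $5/4$. Thus $\ell(a)\le0$ for $a\le\eta$.

If at least two indices have $a_i\ge\eta$, apply (1.4) to the subfamily of all such indices. This gives

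$$\sum_{i=1}^m\ell(a_i)\le\sum_{i:\,a_i\ge\eta}\psi(a_i)\le m\,\ell(a^*),$$

so the mean of the $a_i$ is at most $a^*$. Otherwise this mean is at most $(1+\eta)/2\le2/3<a^*$. □

For sharpness, let $x$ range over the subsets of $\{1,\dots,m\}$, and put

$$p_i(x)=\begin{cases}2^{1-m}(1-\eta),&i\in x,\\2^{1-m}\eta,&i\notin x.\end{cases} \tag{3.3}$$

An observation can be viewed as the answer to a random yes-or-no question about $i$, which is false with probability $\eta$. All $b_{ki}$, $k\ne i$, equal $b$.

Let $\varepsilon_*$ and $\rho_*$ be the infima of $\max_i(1-a_i)$ and of $\rho$ with equal priors, respectively. Both are taken over all rules with $S$ states and all families satisfying (1.1).

**Theorem 3.3.** (a) *For every $b$ and $2\le S\le m$, equality in* (1.3) *is attained, so that*

$$\rho_*=1-\frac{1+(S-1)\tau}{m}.$$

*For $S=m$ it is attained by a recursive rule, with error* (1.5).

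(b) *For $b\le1/2$ and all $S\ge m\ge2$, the supremum of $\sum_i\psi(a_i)$ over rules with all $a_i>0$ is $1+(S-1)\tau$ for the family* (3.3).

(c) *Let $k\ge1$ be an integer. If $b\le1/(m-1)$ and $S=km+1$, then*

$$\varepsilon_*=\frac{(m-1)b^{2k}}{1+(m-1)b^{2k}}.$$

*If $b=1/2$, $m\ge3$ and $S=(k+1)m-2$, then*

$$\varepsilon_*=\frac1{1+2^{2k-1}}.$$

(d) *If $b\le1/2$ and $S=(k+1)m$ with an integer $k\ge1$, then*

$$\frac{m-1}{m+2}\,\bar\varepsilon\le\varepsilon_*\le\bar\varepsilon,\qquad\text{where}\quad \bar\varepsilon=\frac{2b^{2k+1}}{1-b+2b^{2k+1}}.$$

*When $b\le1/2$ and $k\ge2$, statements* (c) *and* (d) *also hold for $\rho_*$.*

*Proof.* We use the family (3.3). Take a tree on $S$ vertices with graph distance $d$. Assign to each hypothesis $i$ a vertex $r_i$ and a weight $\lambda_i>0$. Put

$$\lambda(s)=\theta+\sum_{i:\,r_i=s}\lambda_i,$$

where $\theta>0$ is small, or $\theta=0$ if every vertex carries a hypothesis. The use of rarely occupied intermediate states follows [9].

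From $s$ the rule may move to a neighbor $t$ only when $x$ is the set of those $i$ for which $r_i$ lies on the side of $t$ of the edge $st$. It then moves with probability $c/\lambda(s)$, where $c>0$ is a sufficiently small constant. In a state carrying hypotheses it announces one of them, with probabilities proportional to the $\lambda_i$. In other states the decision is arbitrary.

By detailed balance the stationary distribution under $p_i$ is proportional to $\lambda(s)b^{d(s,r_i)}$. Hence, exactly if $\theta=0$ and otherwise in the limit $\theta\to0$,

$$a_i=\lambda_i\Big/\sum_j\lambda_jb^{d(r_i,r_j)}. \tag{3.4}$$

Start with a tree on $n$ vertices, which we call the core. For every vertex $r$ of the core,

$$\sum_vb^{d(r,v)}(1-\eta\deg v)=1. \tag{3.5}$$

Indeed, root the core at $r$. The root contributes $1$, and each edge whose upper end is at depth $j$ contributes $b^j(b-\eta-\eta b)=0$.

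Suppose that each hypothesis $i$ is given a core vertex $v_i$ and a number $z_i>0$, so that

$$\sum_{i:\,v_i=v}z_i=1-\eta\deg v\quad\text{for every core vertex } v.$$

Then $\sum_iz_i=1+(n-1)\tau$. Attach to $v_i$ a new path of $k_i\ge0$ edges, let $r_i$ be its end, and take $\lambda_i=z_ib^{-k_i}$. By (3.4) and (3.5),

$$a_i=\frac{z_i}{z_i+(1-z_i)b^{2k_i}}=T^{-k_i}(z_i),\qquad S=n+\sum_ik_i. \tag{3.6}$$

If all $z_i$ lie in $[\eta,1-\eta]$, these values give equality in (1.4).

For (a), take as the core a path on $S$ vertices, and let all $k_i=0$. Its vertex weights are $1-\eta,\tau,\dots,\tau,1-\eta$. Since $m\ge S$, they can be divided among the hypotheses. For $m=S$ each vertex carries one hypothesis, and the rule is recursive.

For (b), take a path on $m$ vertices with one hypothesis at each, and any $k_i$ with sum $S-m$. The condition $b\le1/2$ is equivalent to $\tau\ge\eta$, so all $z_i$ lie in $[\eta,1-\eta]$.

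For (c), let all $k_i=k$. In the first case the core is one vertex and $z_i=1/m\ge\eta$. In the second case it is a path on $m-2$ vertices, whose weights can be divided so that all $z_i=1/3=\eta$. In both cases (3.1) holds with $z=z_i$, and (3.6) meets the bound of Corollary 3.2.

For (d), use the core from (b) with all $k_i=k$. Then $a_i\ge T^{-k}(\tau)=1-\bar\varepsilon$ for every $i$. On the other hand, (3.1) holds with $z=\tau+2\eta/m$. Since $\eta\le\tau$, (3.2) gives

$$\frac{\varepsilon_0}{\bar\varepsilon}\ge\frac{1-1/m}{1+2\eta/(m\tau)}\ge\frac{m-1}{m+2}.$$

The last assertion follows from $\rho_*\le\varepsilon_*$ and the second part of Corollary 3.2. □

Let $Z=(b^{d(s,t)})$ be the matrix of a tree on $S$ vertices, and let $e=(1,\dots,1)^{\mathrm T}$. The inverse of $Z$ is known to be an M-matrix [1]. By (3.5), the right-hand side of (1.3) equals $\langle Z^{-1}e,e\rangle$, the magnitude of the tree in the sense of [10]. It is the same expression as in Rukhin's one-observation bound [13, Theorem 3.1], with $Z$ in place of the matrix of likelihood ratio bounds. Theorem 3.1 shows that it bounds all rules with $S$ states, whatever their transition graph.

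As an example, consider locating a threshold $i\in\{1,\dots,m\}$ from noisy comparisons. An observation consists of a uniformly distributed $j\in\{1,\dots,m-1\}$ and an answer to the question "is $i\le j$?", false with probability $\eta$.

In state $s$, move up on the report "$i>s$" and down on the report "$i\le s-1$". In the two end states, make the move only with probability $1-b$. This is the recursive rule of Theorem 3.3(a). Its stationary distributions form the truncated geometric mechanism of [8], and its error with equal priors is $2\eta(1-1/m)$. By Theorem 3.1 no rule with $m$ states does better, even if it may choose arbitrary yes-or-no questions.

For comparison, when all $b_{ki}=b$ and the priors are equal, the one-observation bound of [13] is $(m-1)b/[1+(m-1)b]$. It agrees with (1.5) for $m=2$ and is strictly larger for $m\ge3$. Thus it does not extend to recursive rules with more than two hypotheses. For $m=100$ and $\eta=0.1$ the one-observation bound is $0.917$, while the best recursive rule has error $0.198$.

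Finally we consider weakly informative observations. Let $S(\varepsilon)$ be the least number of states for which some family satisfying (1.1) admits a rule with $\max_i(1-a_i)\le\varepsilon$.

**Theorem 3.4.** *Fix $m\ge3$ and $0<\varepsilon\le1/2$, and put $\Lambda=\log[(1-\varepsilon)/\varepsilon]$. As $b\to1$,*

$$m\Lambda+2(m-2)-o(1)\le S(\varepsilon)\log b^{-2}\le m\Lambda+(m-2)\log8+o(1).$$

*Proof.* As $b\to1$ one has $\tau\sim\frac14\log b^{-2}$, and the interval $[\eta,1-\eta]$ shrinks to the point $1/2$. Therefore $\psi(1-\varepsilon)\to\frac12+\frac14\Lambda$, and the lower bound follows from (1.4).

For the upper bound, let $l$ be the least integer with $b^l\le1/2$. Take a path on $m-2$ vertices as the core, and subdivide each of its edges into $l$ edges. Identity (3.5) holds for the original vertices with $b$ replaced by $b^l$ and $\eta$ by $b^l/(1+b^l)\le1/3$. The vertex weights can therefore be divided so that all $z_i\ge1/3$.

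Attach paths of length $k$, the least integer exceeding $(\Lambda+\log2)/\log b^{-2}$. As in (3.6), the limiting values satisfy $a_i\ge T^{-k}(1/3)>1-\varepsilon$. The number of states is $1+(m-3)l+mk$, and

$$[1+(m-3)l+mk]\log b^{-2}\to2(m-3)\log2+m(\Lambda+\log2)=m\Lambda+(m-2)\log8.\quad\square$$

Since $\frac12\log8<1.04$, the two limits differ by less than 4 percent. We do not know whether the rules on trees in (3.4) are optimal for every $b$, $m$, $S$ and every prior. If they are, one expects $\log8$ to be the correct constant in Theorem 3.4.
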